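# A Short Proof of Last-iterate Convergence in Games with Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

Guo, Ying, Lavaei, and Shen (2025) proved that online projected gradient ascent (`OPGA`) converges globally to the stationary Nash equilibrium (SNE) of a logit oligopoly with reference effects. This note gives a short proof of that theorem. When reference prices equal prices, the firms' derivatives, multiplied by constant weights, form the gradient of one strongly concave function. As a result, a single quadratic quantity contracts in every period with a small step-size. No lemma of the original paper is used.

Section A states the model, and Section B compares the argument with earlier ones. **Sections C and D contain the whole proof of the main theorem.** Sections E and F deduce the convergence rate, in a sharper form, and the regret bound. Section G applies the same concave function to loss-averse consumers. Sections H and I make the constants explicit. Theorems 1–4 carry the numbers of their counterparts in Guo et al. (2025). We do not treat their Theorems 5–7, which concern the loss-averse rate, firm-specific step-sizes, and inexact gradients.

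## A. Problem Formulation

Each firm $i\in N=\{1,\dots,n\}$ has a price $p_i$ and a reference price $r_i$ in $\mathcal P=[\underline p,\overline p]$, where $0<\underline p<\overline p$. In the loss-neutral scenario, its utility, market share, and revenue are

$$
u_i=a_i-b_ip_i+c_i(r_i-p_i),\qquad d_i(\mathbf p,\mathbf r)=\frac{e^{u_i}}{1+\sum_{k\in N}e^{u_k}},\qquad \Pi_i(\mathbf p,\mathbf r)=p_i\,d_i(\mathbf p,\mathbf r),
\tag{A.1}
$$

where $a_i\in\mathbb R$, $b_i>0$, and $c_i\ge0$. A vector $\mathbf p^\star\in\mathcal P^n$ is an *SNE* if, for every $i$, the price $p_i^\star$ maximizes $\Pi_i((\cdot,\mathbf p^\star_{-i}),\mathbf p^\star)$ over $\mathcal P$.

Let $\mathbf D=(D_i)_{i\in N}$ collect the derivatives of the log-revenues:

$$
D_i(\mathbf p,\mathbf r):=\frac{\partial\log\Pi_i(\mathbf p,\mathbf r)}{\partial p_i}=\frac1{p_i}-(b_i+c_i)\big(1-d_i(\mathbf p,\mathbf r)\big).
\tag{A.2}
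$$

Given any $\mathbf p^0,\mathbf r^0\in\mathcal P^n$, step-sizes $\eta^t\ge0$, and a memory parameter $\alpha\in[0,1)$, `OPGA` generates

$$
p_i^{t+1}=\mathtt{Proj}_{\mathcal P}\big(p_i^t+\eta^tD_i(\mathbf p^t,\mathbf r^t)\big),\qquad \mathbf r^{t+1}=\alpha\mathbf r^t+(1-\alpha)\mathbf p^t.
\tag{A.3}
$$

Guo et al. (2025) also assume that the step-sizes are non-increasing and that $\mathcal P^n$ contains the solution of $\mathbf D(\mathbf p,\mathbf p)=0$. We need neither assumption.

We write $\|\cdot\|$ for the Euclidean norm and set

$$
w_i:=\frac{b_i}{b_i+c_i},\qquad \langle\mathbf x,\mathbf y\rangle_w:=\sum_{i\in N}w_ix_iy_i,\qquad \|\mathbf x\|_w^2:=\langle\mathbf x,\mathbf x\rangle_w,\qquad \mu:=\frac1{\overline p^{\,2}}.
\tag{A.4}
$$

## B. Discussion on Alternative Methods

### B.1 Earlier Proofs

Golrezaei et al. (2020) treat a duopoly with linear demand. They study the derivatives at points where the reference price has caught up with the prices, and we do the same. For the logit duopoly, Guo et al. (2023) combine an analysis of the four quadrants around the SNE with a separate local argument.

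The simplest earlier proof known to us for $n$ firms is that of Guo et al. (2025, Appendix D), which rests on a drift inequality for a weighted $\ell^1$-distance. That distance has a kink wherever a price crosses its equilibrium value. The proof therefore truncates it at a level $\epsilon$, tracks which firms are within $\epsilon$ of equilibrium, builds an auxiliary price vector, and takes limits first in $t$ and then in $\epsilon$. It calls on four supporting lemmas, and the rate requires a further argument that tunes $\epsilon$ to $t$.

A squared distance avoids these steps. Guo et al. (2025, Lemma EC.1) consider the unweighted squared distance and obtain the required drift inequality only near the SNE. With the weights $w_i$, the inequality holds on all of $\mathcal P^n$. The weights do not interfere with the projection, which acts on each coordinate separately.

### B.2 Origin of the Ideas

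Weighting the players' derivatives to obtain monotonicity is due to Rosen (1965), and weighted potentials are due to Monderer and Shapley (1996). Nocke and Schutz (2025) give an ordinal potential for a class of static pricing games that includes logit demand. When all $c_i=0$, the function $\Phi$ below is the logarithm of that potential, up to an additive constant.

We estimate the projected step by the usual three-point argument (Chen and Teboulle 1993). Adding Lyapunov functions for a slow and a fast variable is standard in singular perturbation theory (Saberi and Khalil 1984). A recursion similar to our Eq. (D.5) appears in Guo et al. (2025, Eq. (L.7)).

Our contribution is the observation that a concave potential survives reference effects along $\mathbf r=\mathbf p$, together with the short proofs that follow from it.

## C. Proof of Proposition 1

**Proposition 1.** *In the loss-neutral scenario, there is exactly one SNE $\mathbf p^\star$, and*

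$$
\big\langle\mathbf D(\mathbf p,\mathbf p),\,\mathbf p-\mathbf p^\star\big\rangle_w\le-\mu\|\mathbf p-\mathbf p^\star\|_w^2,\qquad\forall\mathbf p\in\mathcal P^n.
\tag{C.1}
$$

*Proof of Proposition 1.* Define

$$
\Phi(\mathbf p):=\sum_{i\in N}\big(w_i\log p_i-b_ip_i\big)-\log\Big(1+\sum_{k\in N}e^{a_k-b_kp_k}\Big).
\tag{C.2}
$$

Differentiation gives

$$
\frac{\partial\Phi(\mathbf p)}{\partial p_i}=\frac{w_i}{p_i}-b_i+b_i\,d_i(\mathbf p,\mathbf p)=w_iD_i(\mathbf p,\mathbf p).
\tag{C.3}
$$

Since log-sum-exp is convex, $\nabla^2\Phi\preceq-\mathrm{diag}(w_i/p_i^2)\preceq-\mu\,\mathrm{diag}(w_i)$ on $\mathcal P^n$. Hence $\Phi$ has a unique maximizer $\mathbf p^\star$ on $\mathcal P^n$.

By Eq. (A.2), $D_i(\mathbf p,\mathbf r)$ decreases in $p_i$, so $\log\Pi_i$ is concave in $p_i$. Thus $\mathbf q$ is an SNE if and only if $D_i(\mathbf q,\mathbf q)(p_i-q_i)\le0$ for all $i\in N$ and $p_i\in\mathcal P$. By Eq. (C.3), this is the first-order condition for $\mathbf q$ to maximize the concave function $\Phi$ on $\mathcal P^n$. So $\mathbf p^\star$ is the unique SNE.

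Finally, the first-order condition at $\mathbf p^\star$ and the Hessian bound give

$$
\nabla\Phi(\mathbf p)^\top(\mathbf p-\mathbf p^\star)\le\big(\nabla\Phi(\mathbf p)-\nabla\Phi(\mathbf p^\star)\big)^\top(\mathbf p-\mathbf p^\star)\le-\mu\|\mathbf p-\mathbf p^\star\|_w^2,
$$

which is Eq. (C.1). □

## D. Proof of Theorem 1

**Theorem 1 (Global Convergence).** *In the loss-neutral scenario, if $\eta^t\to0$ and $\sum_t\eta^t=\infty$, then the paths $\mathbf p^t$ and $\mathbf r^t$ of `OPGA` converge to the unique SNE from every initial point.*

*Proof of Theorem 1.* The map $\mathbf D$ is smooth, hence Lipschitz, on the box $\mathcal P^n\times\mathcal P^n$. So there is a constant $L$ with

$$
\|\mathbf D(\mathbf p,\mathbf r)-\mathbf D(\mathbf q,\mathbf q)\|_w^2\le L^2\big(\|\mathbf q-\mathbf p\|_w^2+\|\mathbf p-\mathbf r\|_w^2\big),\qquad\forall\mathbf p,\mathbf q,\mathbf r\in\mathcal P^n.
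\tag{D.1}
$$

Define

$$
V^t:=\|\mathbf p^t-\mathbf p^\star\|_w^2+\frac{1-\alpha}2\|\mathbf p^t-\mathbf r^t\|_w^2,\qquad \overline\eta:=\frac{(1-\alpha)^2}{2(\mu+L^2/\mu)}.
\tag{D.2}
$$

We claim that, for any sequence of step-sizes,

$$
(1+\mu\eta^t)\,V^{t+1}\le V^t\qquad\text{whenever }\eta^t\le\overline\eta.
\tag{D.3}
$$

This implies the theorem. Indeed, $\eta^t\le\overline\eta$ from some period $T$ on, and $\prod_{t\ge T}(1+\mu\eta^t)\ge\mu\sum_{t\ge T}\eta^t=\infty$, so $V^t\to0$.

To prove the claim, write $\eta=\eta^t$ and

$$
\mathbf x=\mathbf p^{t+1}-\mathbf p^\star,\qquad\mathbf s=\mathbf p^{t+1}-\mathbf p^t,\qquad\mathbf z=\mathbf p^t-\mathbf r^t.
$$

Since $p_i^\star\in\mathcal P$, the projection in Eq. (A.3) satisfies $\big(s_i-\eta D_i(\mathbf p^t,\mathbf r^t)\big)x_i\le0$. Summing with weights $w_i$ yields

$$
\begin{aligned}
\|\mathbf x\|_w^2+\|\mathbf s\|_w^2-\|\mathbf p^t-\mathbf p^\star\|_w^2
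&=2\langle\mathbf s,\mathbf x\rangle_w\le2\eta\big\langle\mathbf D(\mathbf p^t,\mathbf r^t),\mathbf x\big\rangle_w\\
&\overset{(\Delta_1)}{\le}-2\mu\eta\|\mathbf x\|_w^2+2\eta L\|\mathbf x\|_w\sqrt{\|\mathbf s\|_w^2+\|\mathbf z\|_w^2}\\
&\overset{(\Delta_2)}{\le}-\mu\eta\|\mathbf x\|_w^2+\frac{\eta L^2}{\mu}\big(\|\mathbf s\|_w^2+\|\mathbf z\|_w^2\big),
\end{aligned}
\tag{D.4}
$$

where $(\Delta_1)$ uses Eq. (C.1) at $\mathbf p^{t+1}$ and Eq. (D.1) with $\mathbf q=\mathbf p^{t+1}$, and $(\Delta_2)$ uses $2AB\le\mu A^2+B^2/\mu$.

Next, Eq. (A.3) and the convexity of $\|\cdot\|_w^2$ give

$$
\|\mathbf p^{t+1}-\mathbf r^{t+1}\|_w^2=\|\alpha\mathbf z+\mathbf s\|_w^2\le\alpha\|\mathbf z\|_w^2+\frac{\|\mathbf s\|_w^2}{1-\alpha}.
\tag{D.5}
$$

Adding $(1+\mu\eta)(1-\alpha)/2$ times Eq. (D.5) to Eq. (D.4), we obtain

$$
(1+\mu\eta)V^{t+1}-V^t\le-\frac12\|\mathbf s\|_w^2-\frac{(1-\alpha)^2}2\|\mathbf z\|_w^2+\eta\Big(\mu+\frac{L^2}\mu\Big)\big(\|\mathbf s\|_w^2+\|\mathbf z\|_w^2\big).
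$$

The right-hand side is non-positive when $\eta\le\overline\eta$, which proves Eq. (D.3). □

## E. Proof of Theorem 2

**Theorem 2 (Convergence Rate).** *In the loss-neutral scenario, let $E^t:=\max\{\|\mathbf p^t-\mathbf p^\star\|^2,\|\mathbf r^t-\mathbf p^\star\|^2\}$, and let $C_0$ and $T_0$ be as in Table 1.*

1. *Suppose $\eta^t=C_\eta\log(t+1)/(t+1)$ for $t\ge2$. If $C_\eta>2\overline p^{\,2}/\log2$, then $E^t\le C_0T_0^2/t^2$ for all $t\ge1$.*
2. *For the same step-sizes with any $C_\eta>0$, we have $E^t=\mathcal O\big(\exp(-\tfrac14\mu C_\eta\log^2t)\big)$.*
3. *For a constant step-size $\eta\in(0,\overline\eta]$, we have $E^t\le C_0(1+\mu\eta)^{-t}$ for all $t\ge0$.*

Part 1 implies the $\mathcal O((\log t/t)^2)$ bound of Guo et al. (2025) under the same condition on $C_\eta$, with different explicit constants. Part 2 shows that their step-sizes in fact give a rate faster than every power of $1/t$.

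*Proof of Theorem 2.* Let $\underline w:=\min_iw_i$. The triangle and Cauchy–Schwarz inequalities give $\underline wE^t\le\big(1+\frac2{1-\alpha}\big)V^t$. Also $V^t\le\frac32n(\overline p-\underline p)^2$ for all $t$. Hence, if $\eta^k\le\overline\eta$ for all $k\ge T$, Eq. (D.3) implies

$$
E^t\le C_0\prod_{k=T}^{t-1}(1+\mu\eta^k)^{-1},\qquad\forall t\ge T.
\tag{E.1}
$$

Part 3 is the case $T=0$. In Parts 1 and 2 we may take $T=T_0$, since $\eta^k\le C_\eta/\sqrt{k+1}$ for $k\ge2$.

In Part 1, we have $1+\mu\eta^k\ge1+\frac4{k+1}\ge\big(\frac{k+1}k\big)^2$ for $k\ge3$, so the product is at most $(T_0/t)^2$. For $t<T_0$, the bound follows from $E^t\le C_0$.

In Part 2, we have $\mu\eta^k\le\mu\overline\eta\le1$ for $k\ge T_0$, so $1+\mu\eta^k\ge e^{\mu\eta^k/2}$. Comparison with an integral gives $\sum_{k=T_0}^{t-1}\eta^k\ge\frac12C_\eta\big[\log^2(t+1)-\log^2(T_0+1)\big]$, and the bound follows. □

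## F. Proof of Theorem 3

Let $R_i(\mathbf p,\mathbf r):=\max_{y\in\mathcal P}\Pi_i((y,\mathbf p_{-i}),\mathbf r)-\Pi_i(\mathbf p,\mathbf r)$. The dynamic regret of firm $i$ is $\sum_{t=1}^TR_i(\mathbf p^t,\mathbf r^t)$.

**Theorem 3 (Dynamic Regret).** *The dynamic regret of each firm is $o(T)$ under the conditions of Theorem 1, and $\mathcal O(1)$ under those of any part of Theorem 2.*

*Proof of Theorem 3.* The function $R_i$ is Lipschitz on $\mathcal P^n\times\mathcal P^n$ because $\Pi_i$ is, and it vanishes at $(\mathbf p^\star,\mathbf p^\star)$. Therefore $R_i(\mathbf p^t,\mathbf r^t)=\mathcal O(\sqrt{E^t})$. This tends to zero under Theorem 1 and is summable by Parts 2 and 3 of Theorem 2. □

## G. Proof of Theorem 4

In the loss-averse scenario, $c_i$ in Eq. (A.1) is replaced by $c_i^+$ when $p_i\le r_i$ and by $c_i^-$ otherwise, where $0\le c_i^+\le c_i^-$. Let $\mathcal S$ be the set of SNEs, and define

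$$
D_i^\pm(\mathbf p,\mathbf r):=\frac1{p_i}-(b_i+c_i^\pm)\big(1-d_i(\mathbf p,\mathbf r)\big),\qquad I_i(\mathbf p,\mathbf r):=\big[D_i^-(\mathbf p,\mathbf r),\,D_i^+(\mathbf p,\mathbf r)\big].
$$

The conservative algorithm `C-OPGA` of Guo et al. (2025) has a threshold $\epsilon>0$. Firm $i$ keeps its price if $D_i^+(\mathbf p^t,\mathbf r^t)>-\epsilon$ and $D_i^-(\mathbf p^t,\mathbf r^t)<\epsilon$. Otherwise, it follows Eq. (A.3) with $D_i$ replaced by any element of $I_i(\mathbf p^t,\mathbf r^t)$. Accuracy is measured by

$$
\widetilde\kappa(\mathbf p,\mathbf r):=\|\mathbf p-\mathbf r\|+\sum_{i\in N}\mathtt{dist}\big(0,I_i(\mathbf p,\mathbf r)\big).
$$

**Theorem 4 (Loss-averse Scenario).** *If $\eta^t\to0$ and $\sum_t\eta^t=\infty$, then the paths $\mathbf p^t$ and $\mathbf r^t$ of `C-OPGA` have a common limit within distance $C_1\epsilon$ of $\mathcal S$, where $C_1$ is given in Table 1. If $C_1\epsilon$ is smaller than the distance from $\mathcal S$ to the boundary of $\mathcal P^n$, then $\lim_t\widetilde\kappa(\mathbf p^t,\mathbf r^t)\le n\epsilon$.*

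The original theorem has the bound $\tilde C_\kappa\epsilon$, where $\tilde C_\kappa\ge3n/2$. It also requires $\epsilon$ to be small relative to the distance from $\mathcal S$ to the boundary, with a different explicit threshold (their Eq. (G.25)).

*Proof of Theorem 4.* For $\mathbf c\in\prod_i[c_i^+,c_i^-]$, let $\mathbf D^{\mathbf c}$, $\Phi^{\mathbf c}$, and $\mathbf p^{\mathbf c}$ be the derivatives, potential, and SNE of the loss-neutral game with sensitivities $\mathbf c$. The weights $w_i$ always refer to the $\mathbf c$ in use.

Loss aversion leaves $u_i$ unchanged at $p_i=r_i$ and can only lower it elsewhere, so $\mathbf p^{\mathbf c}\in\mathcal S$. Moreover, $d_i(\mathbf p,\mathbf p)$ does not depend on $\mathbf c$. Hence $D_i^{\mathbf c}(\mathbf p,\mathbf p)$ ranges over $I_i(\mathbf p,\mathbf p)$ as $c_i$ ranges over $[c_i^+,c_i^-]$.

**Part 1. The paths converge.** Since $D_i^\pm$ are bounded, $\mathbf s^t:=\mathbf p^{t+1}-\mathbf p^t\to0$. Taking the limit superior in $\|\mathbf p^{t+1}-\mathbf r^{t+1}\|\le\alpha\|\mathbf p^t-\mathbf r^t\|+\|\mathbf s^t\|$ then gives $\mathbf p^t-\mathbf r^t\to0$.

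Fix any $\mathbf c$. Price $i$ rises only if $D_i^-(\mathbf p^t,\mathbf r^t)\ge\epsilon$ and falls only if $D_i^+(\mathbf p^t,\mathbf r^t)\le-\epsilon$. By the uniform continuity of $D_i^\pm$, it follows that $D_i^{\mathbf c}(\mathbf p^{t+1},\mathbf p^{t+1})\,s_i^t\ge\frac\epsilon2|s_i^t|$ for all large $t$. For such $t$, concavity and Eq. (C.3) give

$$
\Phi^{\mathbf c}(\mathbf p^{t+1})-\Phi^{\mathbf c}(\mathbf p^t)\ge\nabla\Phi^{\mathbf c}(\mathbf p^{t+1})^\top\mathbf s^t\ge\frac\epsilon2\sum_{i\in N}w_i|s_i^t|.
\tag{G.1}
$$

Since $\Phi^{\mathbf c}$ is bounded on $\mathcal P^n$, the price path has finite length. Thus $\mathbf p^t$ and $\mathbf r^t$ tend to a common limit $\mathbf q$.

**Part 2. The limit is near $\mathcal S$.** Now choose $\mathbf c$ so that, for each $i$, the number $g_i:=D_i^{\mathbf c}(\mathbf q,\mathbf q)$ is the point of $I_i(\mathbf q,\mathbf q)$ closest to zero.

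If $g_i>\epsilon$, then $D_i^-(\mathbf q,\mathbf q)>\epsilon$, so $p_i^{t+1}\ge\min\{\overline p,\,p_i^t+\epsilon\eta^t\}$ for all large $t$. As $\sum_t\eta^t=\infty$, this forces $q_i=\overline p$. In the same way, $g_i<-\epsilon$ forces $q_i=\underline p$. In every case $g_i(p_i^{\mathbf c}-q_i)\le\epsilon|p_i^{\mathbf c}-q_i|$, so Eq. (C.1) yields

$$
\mu\|\mathbf q-\mathbf p^{\mathbf c}\|_w^2\le\sum_{i\in N}w_ig_i(p_i^{\mathbf c}-q_i)\le\epsilon\sqrt n\,\|\mathbf q-\mathbf p^{\mathbf c}\|_w.
\tag{G.2}
$$

Therefore $\|\mathbf q-\mathbf p^{\mathbf c}\|\le C_1\epsilon$. Under the smallness condition, $\mathbf q$ is interior to $\mathcal P^n$. Then $|g_i|\le\epsilon$ for all $i$, and by continuity $\lim_t\widetilde\kappa(\mathbf p^t,\mathbf r^t)=\sum_i|g_i|\le n\epsilon$. □

## H. Supporting Lemma

Theorem 1 needs only the existence of $L$. The following value makes the constants in Theorem 2 explicit.

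**Lemma 1.** *Let $\beta:=\max_i(b_i+c_i)$. Then Eq. (D.1) holds with $L=(\underline p^{-2}+\beta^2)\sqrt{2/\underline w}$.*

*Proof of Lemma 1.* The Jacobian of the shares with respect to the utilities is $\mathrm{diag}(\mathbf d)-\mathbf d\mathbf d^\top$, which is also the Hessian of log-sum-exp. Its eigenvalues lie in $[0,1]$, because $(\sum_id_iy_i)^2\le\sum_id_iy_i^2\le\|\mathbf y\|^2$. So the shares are $1$-Lipschitz in the utilities. Since $u_i(p_i,r_i)-u_i(q_i,q_i)=b_i(q_i-p_i)-c_i(p_i-r_i)$, Eq. (A.2) gives

$$
\|\mathbf D(\mathbf p,\mathbf r)-\mathbf D(\mathbf q,\mathbf q)\|\le(\underline p^{-2}+\beta^2)\big(\|\mathbf q-\mathbf p\|+\|\mathbf p-\mathbf r\|\big).
$$

Squaring and using $\underline w\|\mathbf y\|^2\le\|\mathbf y\|_w^2\le\|\mathbf y\|^2$ proves the lemma. □

## I. Summary of Constants

**Table 1.** Constants used in this note.

| Notation | Definition | Location |
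|---|---|---|
| $w_i$ | $b_i/(b_i+c_i)$ | Eq. (A.4) |
| $\mu$ | $1/\overline p^{\,2}$ | Eq. (A.4) |
| $\underline w$ | $\min_iw_i$ | Section E |
| $L$ | $\big(\underline p^{-2}+\max_i(b_i+c_i)^2\big)\sqrt{2/\underline w}$ | Eq. (D.1) |
| $\overline\eta$ | $(1-\alpha)^2/\big(2(\mu+L^2/\mu)\big)$ | Eq. (D.2) |
| $C_0$ | $5n(\overline p-\underline p)^2/\big((1-\alpha)\underline w\big)$ | Theorem 2 |
| $T_0$ | $\max\{3,\lceil(C_\eta/\overline\eta)^2\rceil\}$ | Theorem 2 |
| $C_1$ | $\overline p^{\,2}\sqrt{n\max_i(1+c_i^-/b_i)}$ | Theorem 4 |
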